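# Sparsifying Stochastic Linear Bandits with Minimax-Optimal and Gap-Adaptive Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic linear bandits in which every action lies in the Euclidean unit ball of $\mathbb R^d$ and has at most $H$ nonzero entries. Wang, Chi, Liu, Ye and Chiasserini proved a regret bound of $\tilde{\mathcal O}(H\sqrt T)$ plus a support-recovery cost that diverges as the signal gap closes. They left open a bound that holds uniformly over the parameter. We resolve this problem up to universal constants. When the mean rewards are bounded by the noise level $\sigma$, the minimax regret is $\Theta(\sigma\min\{T,\sqrt{dHT}\})$, with no logarithmic factor. The upper bound is attained by an efficient algorithm that needs neither the gap nor the norm of the parameter, and that only requires noise of finite variance. When the gap is positive, the same algorithm has regret $\mathcal O(\sigma H\sqrt T)$ plus a gap term that improves on the earlier one by a factor of at least $d$, up to logarithms. We also prove a matching lower bound for each value of a suitable gap, including its logarithmic factor, and we give an anytime high-probability version of the algorithm.

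## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector $x_t$ and observes $\theta^\top x_t$ plus noise, where $\theta\in\mathbb R^d$ is unknown [2]. In allocation problems it is often the action, rather than $\theta$, that must be sparse. The learner then has to decide both which coordinates to use and how much weight to put on each.

**Linear Bandits with Sparse Actions.** Wang et al. [1] introduced this problem. For the Euclidean ball, their APSEE algorithm explores all coordinates until it can certify the best support. It then alternates exploration and exploitation on that support, in the manner of [3]. With the best exploration basis, their Theorem 1 bounds the regret with high probability by

$$\tilde{\mathcal O}\Big(\big(\|\theta\|_2+\zeta^{-1}\big)H\sqrt T\Big)+\tilde{\mathcal O}\Big(\frac{\sigma^2d^2\|\theta\|_2}{\Delta_{\min}^2}\Big).\tag{1}$$

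Here $\zeta$ is the optimal mean reward, and $\Delta_{\min}$ is the difference between the $H$-th and $(H+1)$-th largest magnitudes in $\theta$. They also prove an $\Omega(H\sqrt T)$ minimax lower bound, and $\alpha$-regret bounds for other action sets.

**General Linear Bandits.** Regret $\mathcal O(d\sqrt T)$ without logarithms is attained efficiently on ellipsoids [4] and, by a recent result, on any compact set with a linear optimization oracle [5]. These bounds do not benefit from sparsity. Phased elimination [2, Ch. 22] on a net of the sparse actions gives $\mathcal O(\sqrt{dHT\ln(dT)})$, but the net has size exponential in $H$. The Gaussian-width bounds of [6] also carry logarithmic factors.

**Combinatorial Bandits.** If the nonzero entries are fixed in advance, the problem becomes the selection of $H$ out of $d$ items from their total reward [7]. Against adaptive adversaries, the optimal high-probability regret for that problem contains the factor $\sqrt{\ln\binom dH}$ [8]. Rates without such a logarithm are known for ordinary bandits [9, 10] and for semi-bandits [11, 12], where each selected item is observed separately.

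**Motivation.** The bound (1) is vacuous when two coordinates tie at the boundary of the support, although a tie makes the choice between them irrelevant. Section 6 of [1] therefore asks for a gap-independent or gap-adaptive guarantee. We consider both questions.

*What is the worst-case regret with sparse actions? Can one efficient algorithm attain it and also exploit a gap optimally?*

**Table 1.** Regret on the sparse Euclidean ball for $\sigma=1$, $\|\theta\|_2\le1$ and $T\ge dH$. The first upper bound holds with high probability, and the others hold in expectation. The quantity $\Gamma_H\le d\zeta/\Delta_{\min}^2$ is defined in Section 2.

| Reference | Upper bound | Uniform in $\theta$ | Efficient | Lower bound |
|---|---|---|---|---|
| APSEE [1] | (1) | no | yes | $\Omega(H\sqrt T)$ |
| Gopalan [5] | $\mathcal O(d\sqrt T)$ | yes | yes | |
| Elimination on a net [2] | $\mathcal O(\sqrt{dHT\ln(dT)})$ | yes | no | |
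| **Theorems 1 and 3** | $\mathcal O(\min\{\sqrt{dHT},\ H\sqrt T+\Gamma_H\ln\frac{ed}{H}\})$ | yes | yes | $\Omega(\sqrt{dHT})$ |

**Contributions.**

- We propose Soft-Support Exploration and Exploitation (SSEE), which never commits to a support. A single regret bound for SSEE gives both the rate $\sigma\sqrt{dHT}$ and a gap-dependent rate with leading term $\sigma H\sqrt T$ (Theorem 1).
- We convert SSEE into an anytime algorithm with a high-probability guarantee. This improves both terms of (1), up to logarithms, under the noise assumption of [1] (Theorem 2).
- We determine the minimax regret up to constants, both in the worst case and as a function of a gap (Theorem 3). In particular, the lower bound of [1] is loose by a factor of $\sqrt{d/H}$.

**Comparison with related work.** The net argument above already gives $\sqrt{dHT}$ up to logarithms, with exponential computation. What is new here is the exact order, its efficient attainment, and optimal adaptation to the gap.

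Several ingredients come from earlier work. The support update is a two-sided variant of Tsallis-INF, and the gap bound uses its self-bounding argument [9, 10, 12]. Bonuses that offset clipping bias appear in [13], and bonuses that offset the regret of an importance-weighted base learner appear in [14]. We use two-point estimates [15], and the observation from dueling bandits that rewards matter only up to a common shift [16]. Supports are drawn by systematic sampling [17] in a sorted order, as in the rounding of [18]. The warm-up combines the norm-estimation idea of [4] with halving [19]. The lower bounds use orthogonal perturbations as in [4] and the usual division into independent groups [11].

**Notations.** Let $[d]=\{1,\dots,d\}$, let $\mathbf e_i$ be the $i$-th basis vector, and let $\|\cdot\|$ be the Euclidean norm. The vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere. We write $\operatorname{clip}(x;b)$ for the projection of $x$ onto $[-b,b]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

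## 2 Problem Formulation

The action set is $\mathcal X_H=\{x\in\mathbb R^d:\|x\|\le1,\ \|x\|_0\le H\}$. A ball of another radius reduces to this one by rescaling $\theta$. In round $t$ the learner plays $x_t\in\mathcal X_H$ and observes $Y_t=\theta^\top x_t+\eta_t$.

**Assumption 1.** Conditionally on the past and on all random draws made by the learner before it sees $Y_t$, the noise $\eta_t$ has mean zero and variance at most $\sigma^2$. The value $\sigma>0$ is known.

We assume $\theta\ne0$, since otherwise there is no regret. Let $\theta_{(1)}\ge\dots\ge\theta_{(d)}$ be the sorted absolute values of its entries, and put $\theta_{(i)}=0$ for $i>d$. Let $S^\star$ index $H$ largest ones, with ties broken arbitrarily. The optimal mean reward is $\zeta=\|\theta_{S^\star}\|$, and the regret is

$$R_T=\sum_{t=1}^T(\zeta-\theta^\top x_t).$$

Each summand lies in $[0,2\zeta]$. For $i>H$ and $H\le k\le d$, define

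$$\Delta_i=\frac{\theta_{(H)}^2-\theta_{(i)}^2}{\zeta},\qquad \Gamma_k=\sum_{i=k+1}^d\frac{\sigma^2}{\Delta_i}\in[0,\infty].$$

Up to a factor of two, $\Delta_i$ is the reward lost by using the $i$-th best coordinate in place of the $H$-th. Note that $\Delta_i\le\zeta/H$ and $\Gamma_d=0$. Our bounds involve

$$G(x)=x\ln\Big(e+\frac{\sigma^2dHT}{x^2}\Big),\qquad C_{\rm init}=\zeta d\ln(2dT)\,\mathbf 1\{\zeta>\sigma\},$$

with $G(0)=0$ and $G(\infty)=\infty$. The function $G$ is increasing, and $G(cx)\le cG(x)$ for $c\ge1$ (Appendix D).

**Roadmap.** Section 3 presents SSEE and its regret bound. Section 4 gives the anytime version, and Section 5 gives the lower bounds. Full proofs are in the appendices.

The analysis starts by replacing the norm constraint with a loss that separates over coordinates. We interpret $y/\|y\|$ as $0$ when $y=0$.

**Proposition 1 (Quadratic Surrogate).** *For $\lambda>0$, let*

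$$\ell(y)=\frac{\zeta^2}{2\lambda}-\theta^\top y+\frac\lambda2\|y\|^2.$$

*Every $y$ with $\|y\|_0\le H$ satisfies $\zeta-\theta^\top y/\|y\|\le(4\lambda/\zeta)\,\ell(y)$.*

## 3 Euclidean Ball Action Sets

In Sections 3.1 and 3.2 and Appendix A, all rewards are divided by $2\sigma$, so that $\sigma=1/2$. We also take $H<d$. If $H=d$, we append a dummy coordinate with $\theta_{d+1}=0$ and drop it whenever an action is played.

**Key ideas.** Each coordinate has an inclusion probability $p_i$ and an amplitude $y_i$, and the two are learned together. The design has to overcome two difficulties.

First, only a sum of $H$ contributions is observed, and playing fewer coordinates to isolate one of them is costly. We instead exchange coordinates between two sampled supports and compare each of them with one random *pivot*. This estimates all contributions up to a common shift, at a constant multiple of the current loss.

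Second, a good coordinate with small $p_i$ may have a poor amplitude, and so may continue to look bad. We counter this by shrinking all scores slightly toward zero. In our potential function, the gain from shrinkage has the same form as both the amplitude error and the clipping bias, and it pays for both. The main phase therefore needs no union bound, which is why the worst-case rate has no logarithm.

### 3.1 SSEE Algorithm

The warm-up of Section 3.2 returns a scale $\lambda$ and a reference vector $\theta^0$. Write $\varphi=\theta-\theta^0$. To *query* an $H$-sparse vector $y$, the learner plays $y/\|y\|$ and computes

$$Q(y)=\|y\|Y_t-y^\top\theta^0=\varphi^\top y+\|y\|\eta_t.$$

Scores are mapped to probabilities by $F(z)=\frac12+\frac{z}{2\sqrt{1+z^2}}$.

**Algorithm 1 (SSEE).** Run the warm-up. Set $y=0$, set $w_i=F^{-1}(H/d)$ for all $i$, and let $n_0=\lceil10^{10}(dH/\lambda^2+H)\rceil$. For $n=n_0,n_0+1,\dots$, perform the following cycle of four rounds.

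1. *Probabilities.* Let
$$z_i=w_i+\frac{\theta_i^0y_i-\frac\lambda2y_i^2}{\sqrt n}-\nu,\qquad p_i=F(z_i),$$
where $\nu$ is the unique number for which $\sum_ip_i=H$. Put $v_i=p_i(1-p_i)$ and $m=1+\sum_ip_iy_i^2$. Call $i$ *active* if $\lambda\sqrt{np_i}\ge1$. Set $\rho_i=(\lambda\sqrt{np_i})^{-1/2}$ for active $i$, and $\rho_i=0$ otherwise.

2. *Supports.* Tile $[0,H)$ by half-open intervals of lengths $p_i$, in decreasing order of $y_i^2+\rho_i^2$. Draw $U$ uniformly from $[0,1)$. Let $A$ be the set of coordinates whose intervals contain one of $U,U+1,\dots,U+H-1$. Let $B$ be an independent copy of $A$.

3. *Amplitude queries.* Draw independent uniform signs $\xi_i$, and write $\rho\xi=(\rho_i\xi_i)_i$. Obtain $Z_1=Q((y+\rho\xi)_A)$ and $Z_2=Q((y-\rho\xi)_A)$. For active $i$, set
$$\hat\varphi_i=\frac{\mathbf 1\{i\in A\}\,\xi_i}{p_i\rho_i}\cdot\frac{Z_1-Z_2}{2}.$$

4. *Comparison queries.* Let $D=A\triangle B$. Independently draw a pivot $J$ with $\mathbb P(J=j)=v_j/\sum_iv_i$. If $D=\emptyset$, query $y_A$ twice and set $\hat a=0$. Otherwise let
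$$D^+=D\cup\{J\},\quad I=(A\cap B)\setminus\{J\},\quad q=|D^+|,\quad r=H-|I|,\quad\chi=\frac{r(q-r)}{q(q-1)}.$$
Form $S$ and $S'$ independently, each by adding a uniform $r$-subset of $D^+$ to $I$. Obtain $Z_3=Q(y_S)$ and $Z_4=Q(y_{S'})$, and set
$$\hat a_i=\frac{\mathbf 1\{i\in D\}}{2v_i}\cdot\frac{(\mathbf 1\{i\in S\}-\mathbf 1\{J\in S\})(Z_3-Z_4)}{\chi}.$$

5. *Updates.* For every $i$, set
$$w_i\leftarrow\Big(1-\frac{700m}{n}\Big)z_i+\operatorname{clip}\Big(\frac{\hat a_i}{\sqrt n};\frac1{8\sqrt{v_i}}\Big).$$
For every active $i$, set
$$y_i\leftarrow\operatorname{clip}\Big(\Big(1-\frac1n\Big)y_i+\frac{\theta_i^0+\hat\varphi_i}{\lambda n};1\Big).$$

A cycle requires one sort, $\mathcal O(d)$ further operations, and the solution of one monotone scalar equation for $\nu$, which we treat as exact. The numerical constants have not been optimized.

### 3.2 Adaptive Scale Estimation

The warm-up estimates $\zeta$ within a factor of two. It uses the following subroutine, which has an integer parameter $s\ge1$.

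**Halve$(s)$.** Start with $I_0=[d]$. In stage $j=0,1,\dots$, play $\mathbf e_i$ exactly $s_j=\lceil s(3/2)^j\rceil$ times for each $i\in I_j$, and compute the sample means of this stage. If $|I_j|\le4H$, return the norm of the $H$ means of largest magnitude. Otherwise let $I_{j+1}$ consist of the $\lceil|I_j|/2\rceil$ coordinates whose means have largest magnitude.

**Warm-up.** At level $l=0,1,\dots$, put

$$\varepsilon_l=136\sqrt H\,2^{-l},\qquad q_l=\Big\lceil4\ln\Big(e+\frac{T}{d4^l}\Big)\Big\rceil,$$

and let $\hat\zeta_l$ be a median of $q_l$ runs of Halve$(4^l)$. Stop at the first level with $\hat\zeta_l\ge3\varepsilon_l$, and set $\lambda=\hat\zeta_l+\varepsilon_l$. If $\lambda\le1$, set $\theta^0=0$. Otherwise, for each $i$, let $\theta_i^0$ be a median of the rewards from $\lceil8\ln(2dT)\rceil$ new plays of $\mathbf e_i$.

**Lemma 1 (Warm-up).** *There are a number $T_0$ and an event $\mathcal E$, determined by the warm-up, with the following properties. On $\mathcal E$, the warm-up lasts at most $T_0$ rounds and*

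$$\zeta\le\lambda\le2\zeta,\qquad\|\varphi\|_\infty\le1.\tag{2}$$

*Moreover, $\zeta T_0+\zeta T\,\mathbb P(\mathcal E^c)\lesssim G(dH/\zeta)+C_{\rm init}$.*

Once (2) holds, each cycle obeys the next two lemmas. Let $\mathbb E_n$ denote expectation given the history before cycle $n$. Define

$$L_n=\mathbb E_n\,\ell(y_A),\qquad N_n=\sum_i\sqrt{p_i},\qquad u=\theta/\lambda.$$

Since $\sum_ip_i=H$, we have $H\le N_n\le\sqrt{dH}$.

**Lemma 2 (Estimators and Their Cost).** *Under (2), the following hold.*

*(a) For active $i$, $\mathbb E_n\hat\varphi_i=\varphi_i$ and $\mathbb E_n\hat\varphi_i^2\le5m/(p_i\rho_i^2)$.*

*(b) For all $i$, $\mathbb E_n\hat a_i=\varphi_iy_i-\bar a$ and $\mathbb E_n\hat a_i^2\le168m/v_i$, where $\bar a$ does not depend on $i$.*

*(c) The conditional expected regret of cycle $n$ is at most $64L_n+8N_n/\sqrt n$.*

Let $p^\star$ be the indicator vector of $S^\star$, and put

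$$W_i(x)=\tfrac12\big(\sqrt{1+x^2}-(2p_i^\star-1)x\big)>0,\qquad W(w)=\sum_iW_i(w_i).$$

With $w$ and $y$ taken at the start of cycle $n$, the potential is

$$\Psi_n=\sqrt n\,W(w)+\frac{\lambda n}{2}\|(y-u)_{S^\star}\|^2.$$

**Lemma 3 (Drift).** *Under (2), $\mathbb E_n\Psi_{n+1}\le\Psi_n-\frac12L_n+22500\,N_n/\sqrt n$.*

### 3.3 Regret Analysis for Algorithm 1

We now return to a general noise level $\sigma$.

**Theorem 1 (Regret Bounds for SSEE).** *Suppose Assumption 1 holds. There is a universal constant $C$ such that SSEE, given only $d,H,\sigma$ and $T$, satisfies for every $\theta$*

$$\mathbb E R_T\le C\min_{H\le k\le d}\Big\{\sigma\sqrt{kHT}+G(\Gamma_k)\Big\}+C\,C_{\rm init}.\tag{3}$$

*In particular,*

$$\mathbb E R_T\lesssim\min\Big\{\sigma\sqrt{dHT},\ \ \sigma H\sqrt T+\Gamma_H\ln\frac{ed}{H}\Big\}+C_{\rm init}.\tag{4}$$

*Proof Sketch.* Lemmas 2 and 3 bound the regret of the main phase by the initial potential plus a multiple of $\sum_n\mathbb E[C'N_n/\sqrt n-L_n]$, for a constant $C'$. The $k$ best coordinates contribute at most $\sqrt{kH}$ to $N_n$. Every other coordinate contributes $\sqrt{p_i}$ to $N_n$, but it also adds a multiple of $p_i\Delta_i$ to $L_n$. Its net effect is therefore $\mathcal O(1/(n\Delta_i))$. The full proof is in Appendix A.5.

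The leading coefficient $\|\theta\|+\zeta^{-1}$ of (1) is replaced by $\sigma$, and no logarithm remains in that term. The gap term satisfies

$$\Gamma_H\le\frac{\sigma^2d\zeta}{\theta_{(H)}\Delta_{\min}}\le\frac{\sigma^2d\|\theta\|}{\Delta_{\min}^2},$$

which saves a factor of at least $d$. Intermediate values of $k$ handle ties: if only $k$ coordinates compete for the support, the leading term is $\sigma\sqrt{kHT}$.

The term $C_{\rm init}$ vanishes when $\zeta\le\sigma$. For unbounded $\theta$ some such term is unavoidable, because the first round alone can cost order $\zeta$.

## 4 High-Probability Regret Without a Known Horizon

The bound (1) holds with high probability, and APSEE does not need to know $T$. Restarting SSEE gives both properties at a polylogarithmic cost.

**Algorithm 2.** Fix $\delta\in(0,1)$. Start with length $n=1$, margin $M=\sigma$ and benchmark $\beta=0$. In batch $b=1,2,\dots$, put

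$$K_b=\lceil4\ln(4b^2/\delta)\rceil,\qquad\omega=\sigma\sqrt{2n\ln(8b^2K_b/\delta)}.$$

Run $K_b$ trials in succession, each a new copy of SSEE with horizon $n$. A trial *fails*, and is stopped, as soon as its running sum of $\beta-Y_t$ exceeds $M+\omega$.

If more than half of the trials fail, double $M$. Otherwise, set $\beta$ to the largest average reward of a trial that did not fail, minus $\omega/n$, and then double $n$.

**Theorem 2 (Anytime Regret).** *Suppose Assumption 1 holds and the noise is conditionally $\sigma$-sub-Gaussian. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$ simultaneously,*

$$R_T\le\tilde{\mathcal O}\Big(\min_{H\le k\le d}\big\{\sigma\sqrt{kHT}+\Gamma_k\big\}+\zeta d\,\mathbf 1\{\zeta>\sigma\}\Big).$$

*The hidden factor is polylogarithmic in $dT(2+\zeta/\sigma)/\delta$.*

*Proof Sketch.* By Markov's inequality, most trials in a batch have regret within a constant factor of (3). These trials keep the benchmark accurate and the margin small. The stopping rule limits the cost of the other trials. The full proof is in Appendix B.

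The last term is the cost of one pass over the coordinates, which APSEE also makes.

## 5 Lower Bound

Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For a class $\Theta$ of parameters, write $\mathcal R_T(\Theta)=\inf_\pi\sup_{\theta\in\Theta}\mathbb E_\theta^\pi R_T$, where $\pi$ ranges over all randomized policies. Define

$$\Theta(\Delta)=\{\theta:0<\zeta\le\sigma,\ \Delta_{2H+1}\ge\Delta\},\qquad\Theta'(\Delta)=\{\theta:0<\zeta\le\sigma,\ \Delta_{H+1}\ge\Delta\}.$$

The class $\Theta'(\Delta)$ requires a gap immediately after rank $H$, as in [1]. The larger class $\Theta(\Delta)$ allows ties among the best $2H$ coordinates, and $\Theta(0)$ imposes no gap.

**Theorem 3.** *Let $d\ge2$.*

*(i) For all $H\in[d]$ and $T\ge1$,*

$$\mathcal R_T(\Theta(0))\asymp\sigma\min\{T,\sqrt{dHT}\}.$$

*The same holds for the class $\{\|\theta\|\le\sigma\}$.*

*For (ii) and (iii), let $H\ge2$, $T\ge dH$ and $0<\Delta\le\sigma/(16H)$, and put $\Gamma=\min\{\sigma^2d/\Delta,\ \sigma\sqrt{dHT}\}$.*

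*(ii) We have*

$$\mathcal R_T(\Theta(\Delta))\asymp\sigma H\sqrt T+\Gamma\ln\Big(e+\frac{\sigma^2dHT}{\Gamma^2}\Big).$$

*(iii) We have $\sigma H\sqrt T+\Gamma\lesssim\mathcal R_T(\Theta'(\Delta))\lesssim\sigma H\sqrt T+\Gamma\ln(ed/H)$.*

*SSEE attains all of these upper bounds without knowing $\Delta$.*

*Proof Sketch.* We use three families of instances. Learning the amplitudes on a known support costs $\sigma H\sqrt T$. Locating one nonzero coordinate in each of $H$ groups costs $\Gamma$. If a group may or may not hide a better coordinate, the learner must also rule out each candidate with enough confidence, and this produces the logarithm. The full proof is in Appendix C.

Thus $H\sqrt T$ is the cost of learning the amplitudes, whereas in the worst case the search for the support dominates. Part (ii) describes the whole transition between the two regimes.

## 6 Conclusion

The minimax regret of linear bandits with $H$-sparse actions in the Euclidean ball has order $\sigma\min\{T,\sqrt{dHT}\}$. One efficient algorithm attains this rate and adapts optimally to the gap classes $\Theta(\Delta)$. For the narrower classes $\Theta'(\Delta)$, our bounds differ by a factor of at most $\ln(ed/H)$. We have not treated the non-Euclidean action sets of [1], and the constants in SSEE are too large for direct practical use.

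## References

[1] Z. Wang, M. Chi, Z.-W. Liu, L. Ye, C. F. Chiasserini. Learning to sparsify stochastic linear bandits with nearly minimax-optimal regret. arXiv:2605.10151, 2026.

[2] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[3] P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.

[4] R. Zhang, H. Hadiji, R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. COLT, 2025.

[5] A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

[6] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.

[7] I. Rejwan, Y. Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. ALT, 2020.

[8] F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

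[9] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[10] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

[11] J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.

[12] J. Zimmert, H. Luo, C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

[13] C. Zhao, S. Ito, S. Li. Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.

[14] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[15] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.

[16] N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.

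[17] W. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

[18] D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 1993.

[19] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

---

**Organization of the Appendix.** Appendices A, B and C prove Theorems 1, 2 and 3, respectively. Appendix D states the standard facts (D1)–(D5) used in the proofs.

## A Omitted Proofs in Sections 2 and 3

Here $\sigma=1/2$, so in particular the noise variance is at most $1$. Regret is nonnegative in every round. For upper bounds we may therefore continue a run beyond its horizon, with zero noise in the added rounds.

### A.1 Proof of Proposition 1

Let $a=\lambda\|y\|\ge0$ and $s=\theta^\top y/\|y\|\in[-\zeta,\zeta]$, and put $s_+=\max\{s,0\}$. Then

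$$2\lambda\ell(y)=\zeta^2-2as+a^2\ge\zeta^2-s_+^2\ge\zeta(\zeta-s_+)\ge\tfrac12\zeta(\zeta-s).\qquad\blacksquare$$

### A.2 Proof of Lemma 1

**Analysis of Halve.** We have $|I_j|=\lceil d/2^j\rceil\le2d/2^j$ and $s_j\le2s(3/2)^j$. Hence Halve$(s)$ uses at most $16ds$ rounds.

Let $\zeta_j$ be the norm of the $H$ largest magnitudes of $\theta$ on $I_j$, so that $\zeta_0=\zeta$. Let $\epsilon_i$ be the error of the $i$-th sample mean in stage $j$. Given the earlier stages, $\mathbb E\epsilon_i^2\le1/s_j$.

Consider a stage with $|I_j|>4H$, and let $P\subseteq I_j$ be a set of $H$ coordinates attaining $\zeta_j$. Then $|I_{j+1}\setminus P|\ge|I_j|/4>H$. Replace the members of $P\setminus I_{j+1}$ by equally many members of $I_{j+1}\setminus P$, choosing those with the smallest $|\epsilon_i|$. The squared errors of the replacements sum to at most $\frac{4H}{|I_j|}\sum_{i\in I_j}\epsilon_i^2$.

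If $i$ is discarded and $i'$ is kept, then $|\theta_i|\le|\theta_{i'}|+|\epsilon_i|+|\epsilon_{i'}|$. The triangle inequality now gives

$$0\le\zeta_j-\zeta_{j+1}\le\|\epsilon_P\|+\Big(\frac{4H}{|I_j|}\sum_{i\in I_j}\epsilon_i^2\Big)^{1/2}.$$

The right side has expectation at most $3\sqrt{H/s_j}$. In the last stage, the output $\hat\zeta$ differs from $\zeta_j$ by at most $\|\epsilon_{I_j}\|$, which has expectation at most $2\sqrt{H/s_j}$. Therefore, conditionally on the history before the run,

$$\mathbb E|\hat\zeta-\zeta|\le3\sqrt{H/s}\sum_{j\ge0}(2/3)^{j/2}\le17\sqrt{H/s}.$$

**Determining $\lambda$.** By Markov's inequality, a run at level $l$ errs by more than $\varepsilon_l$ with conditional probability at most $1/8$. By (D1), the median errs by more than $\varepsilon_l$ with probability at most $e^{-q_l/4}\le d4^l/T$.

Let $l^\star$ be the least $l\ge0$ with $4\varepsilon_l\le\zeta$. Then $4^{l^\star}\lesssim1+H/\zeta^2$. Let $\mathcal E_1$ be the event that $|\hat\zeta_l-\zeta|\le\varepsilon_l$ at every executed level $l\le l^\star$. Summing the failure probabilities gives $T\,\mathbb P(\mathcal E_1^c)\lesssim d4^{l^\star}$.

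On $\mathcal E_1$ the search stops at some level $l\le l^\star$. At that level $\zeta\ge\hat\zeta_l-\varepsilon_l\ge2\varepsilon_l$, so $\zeta\le\lambda\le\zeta+2\varepsilon_l\le2\zeta$.

Put $f(x)=x\ln(e+T/x)$. This function is increasing, and $f(x)/x$ is decreasing. Since $q_l\lesssim q_{l^\star}+l^\star-l$, both the length of the search on $\mathcal E_1$ and $T\,\mathbb P(\mathcal E_1^c)$ are bounded by a constant multiple of

$$f(d4^{l^\star})\lesssim f(d)+f(dH/\zeta^2).$$

Now $\zeta f(dH/\zeta^2)\asymp G(dH/\zeta)$. If $\zeta\le1/2$, then $f(d)\le f(dH/\zeta^2)$. Otherwise $\zeta f(d)\lesssim C_{\rm init}$.

**Determining $\theta^0$.** Suppose $\mathcal E_1$ holds. If $\lambda\le1$, then $\|\varphi\|_\infty=\|\theta\|_\infty\le\zeta\le1$.

If $\lambda>1$, then $\zeta>1/2$. By Chebyshev's inequality, a reward of $\mathbf e_i$ differs from $\theta_i$ by more than $1$ with conditional probability at most $1/4$. By (D1) and a union bound, $\|\varphi\|_\infty>1$ has probability at most $1/(2T)$. This step takes $d\lceil8\ln(2dT)\rceil$ rounds, so its length and its failure probability together contribute $\mathcal O(C_{\rm init})$.

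The lemma follows with $\mathcal E=\mathcal E_1\cap\{\|\varphi\|_\infty\le1\}$. $\blacksquare$

### A.3 Proof of Lemma 2

All probabilities in this proof are conditional on the history before the cycle.

**The sampled supports.** Each interval has length $p_i<1$. Hence $|A|=H$, $\mathbb P(i\in A)=p_i$ and $\mathbb P(i\in D)=2v_i$.

Let $h$ be the step function on $[0,H)$ that equals $y_i^2+\rho_i^2$ on the $i$-th interval. It is nonincreasing and bounded by $2$. For $j\ge1$, the value $h(U+j)$ is at most the integral of $h$ over $[j-1,j)$. Also $\sum_ip_i\rho_i^2\le N_n/(\lambda\sqrt n)\le1$, by the choice of $n_0$. Therefore, for every value of $U$,

$$\sum_{i\in A}(y_i^2+\rho_i^2)\le2+\sum_ip_i(y_i^2+\rho_i^2)\le m+2\le3m.\tag{5}$$

The same bound holds for $B$.

**Part (a).** The quantity $(Z_1-Z_2)/2$ equals $\sum_{j\in A}\varphi_j\rho_j\xi_j$ plus two martingale-difference noise terms. This gives $\mathbb E_n\hat\varphi_i=\varphi_i$. By $\|\varphi\|_\infty\le1$ and (5),

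$$\mathbb E_n\Big[\Big(\frac{Z_1-Z_2}{2}\Big)^2\,\Big|\,A\Big]\le\sum_{j\in A}\rho_j^2+\frac12\sum_{j\in A}(y_j^2+\rho_j^2)\le5m.$$

Multiplying by $\mathbf 1\{i\in A\}/(p_i\rho_i)^2$ and averaging proves the second claim.

**Part (b).** Fix $A,B,J$ with $|D|=2j>0$. The pair $(q,r)$ equals $(2j,j)$ if $J\in D$, equals $(2j+1,j+1)$ if $J\in A\cap B$, and equals $(2j+1,j)$ otherwise. In every case $1/4\le\chi\le1/2$.

Let $b_i=\mathbf 1\{i\in S\}$ and $c_i=\varphi_iy_i$. The variables $(b_i)_{i\in D^+}$ have equal means and covariance matrix $\chi(\mathrm{Id}-\mathbf 1\mathbf 1^\top/q)$. Since $S'$ is independent of $S$, for $i\in D$ we get

$$\mathbb E_n[(b_i-b_J)(Z_3-Z_4)\mid A,B,J]=\chi(c_i-c_J).$$

The pivot is independent of $D$, and $\mathbb P(i\in D)=2v_i$. Hence $\mathbb E_n\hat a_i=c_i-\mathbb E_nc_J$.

The same covariance formula and (5) give

$$\mathbb E_n[(Z_3-Z_4)^2\mid A,B,J]\le2\chi\|c_{D^+}\|^2+2\|y_{A\cup B\cup\{J\}}\|^2\le3(6m+1)\le21m.$$

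Thus $\mathbb E_n\hat a_i^2\le\frac{2v_i}{4v_i^2}\cdot16\cdot21m=168m/v_i$.

**Part (c).** Let $g_i^\star=\theta_i^2/(2\lambda)$ and $\tau=\theta_{(H)}^2/(2\lambda)$. Define

$$g_i=\theta_iy_i-\frac\lambda2y_i^2=g_i^\star-\frac\lambda2(y_i-u_i)^2.\tag{6}$$

For any set $P$ of size $H$ we have $\ell(y_P)=\sum_{i\in S^\star}g_i^\star-\sum_{i\in P}g_i$. Moreover, $g_i^\star\ge\tau$ on $S^\star$ and $g_i^\star\le\tau$ outside it. So if $P$ is a random set of size $H$ with marginals $\pi_i$, then

$$\mathbb E\,\ell(y_P)=\sum_i|\pi_i-p_i^\star|\,|g_i^\star-\tau|+\frac\lambda2\sum_i\pi_i(y_i-u_i)^2.\tag{7}$$

For $\pi=p$ the right side is $L_n$.

Each amplitude query has expected loss

$$L_n+\frac\lambda2\sum_ip_i\rho_i^2\le L_n+\frac{N_n}{2\sqrt n}.$$

For the comparison queries, note that $\mathbb P(D\ne\emptyset)\le\mathbb E_n|A\setminus B|=\sum_jv_j$. Hence $\mathbb P(J=i,\ D\ne\emptyset)\le v_i$. The marginals of either queried support therefore satisfy

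$$\pi_i\le\mathbb P(i\in A\cup B)+v_i\le3p_i,\qquad1-\pi_i\le\mathbb P(i\notin A\cap B)+v_i\le3(1-p_i).$$

By (7), each comparison query has expected loss at most $3L_n$. The four losses sum to at most $8L_n+N_n/\sqrt n$. Proposition 1 and $\lambda\le2\zeta$ complete the proof. $\blacksquare$

### A.4 Proof of Lemma 3

Write $w^+$ and $y^+$ for the updated vectors. With all functions evaluated at $z_i$, direct computation gives

$$v_i=\frac1{4(1+z_i^2)},\quad W_i'=p_i-p_i^\star,\quad W_i''=4v_i^{3/2},\quad|W_i'|=2\sqrt{v_i}\,W_i,\quad z_iW_i'=W_i-\sqrt{v_i}.\tag{8}$$

Since $|p_i-p_i^\star|\ge v_i$, we also have $\sqrt{v_i}\le2W_i(z_i)$.

**The normalization step.** Let $g_i^0=\theta_i^0y_i-\frac\lambda2y_i^2$. Convexity gives $W(z)\le W(w)+\langle p-p^\star,z-w\rangle$. The entries of $p-p^\star$ sum to zero, so the shift $\nu$ drops out and

$$\sqrt n\,W(z)\le\sqrt n\,W(w)+\langle p-p^\star,g^0\rangle.\tag{9}$$

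**The score update.** Put $\kappa=700m/n$. Since $m\le1+H$ and $n\ge n_0$, we have $\kappa\le1/4$. Let $a_i$ be the clipped term in the update of $w_i$, and let $h_i=w_i^+-z_i=-\kappa z_i+a_i$. Then

$$|h_i|\le\frac1{4\sqrt{v_i}}=\frac12\sqrt{1+z_i^2}.$$

The map $x\mapsto\sqrt{1+x^2}$ is $1$-Lipschitz, and $W_i''(x)=\frac12(1+x^2)^{-3/2}$. Hence $W_i''\le32v_i^{3/2}$ between $z_i$ and $w_i^+$. Taylor's theorem gives

$$W_i(w_i^+)\le W_i(z_i)+(p_i-p_i^\star)h_i+16v_i^{3/2}h_i^2.\tag{10}$$

A first consequence of (8) and (10) is the pathwise bound

$$W_i(w_i^+)\le\tfrac32W_i(z_i)+\sqrt{v_i}\le4W_i(z_i).\tag{11}$$

We next bound the expectation of (10) term by term. By (8), the shrinkage contributes

$$-\kappa z_i(p_i-p_i^\star)=-\kappa W_i(z_i)+\kappa\sqrt{v_i}.$$

For the clipping bias, we use $|x-\operatorname{clip}(x;b)|\le x^2/(4b)$ and Lemma 2(b):

$$|p_i-p_i^\star|\,\Big|\mathbb E_na_i-\frac{\mathbb E_n\hat a_i}{\sqrt n}\Big|\le2\sqrt{v_i}\,W_i(z_i)\cdot2\sqrt{v_i}\,\frac{168m}{nv_i}=\frac{672m}{n}W_i(z_i).$$

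For the quadratic term, we use $h_i^2\le\kappa^2/(2v_i)+2\hat a_i^2/n$ and $8\kappa^2\le2\kappa$:

$$16v_i^{3/2}\,\mathbb E_nh_i^2\le2\kappa\sqrt{v_i}+\frac{5376m}{n}\sqrt{v_i}.$$

Summing over $i$ and using $\sum_i\sqrt{v_i}\le N_n$ gives

$$\sqrt n\,\mathbb E_nW(w^+)\le\sqrt n\,W(z)+\langle p-p^\star,\mathbb E_n\hat a\rangle-\frac{28m}{\sqrt n}W(z)+\frac{7476m}{\sqrt n}N_n.$$

By (11), $(\sqrt{n+1}-\sqrt n)W(w^+)\le2W(z)/\sqrt n$. By Lemma 2(b), $g^0+\mathbb E_n\hat a=g-\bar a\mathbf 1$, and the common shift again drops out. Combining these facts with (9) and $m\ge1$ yields

$$\sqrt{n+1}\,\mathbb E_nW(w^+)-\sqrt n\,W(w)\le\langle p-p^\star,g\rangle-\frac{26m}{\sqrt n}W(z)+\frac{7476m}{\sqrt n}N_n.\tag{12}$$

**The amplitude update.** We claim that for each $i\in S^\star$,

$$\frac{\lambda(n+1)}2\mathbb E_n(y_i^+-u_i)^2-\frac{\lambda n}2(y_i-u_i)^2\le-\frac\lambda2(y_i-u_i)^2+\frac{5m}{\sqrt{np_i}}.\tag{13}$$

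Suppose $i$ is active. Since $|u_i|\le1$, clipping does not increase the distance to $u_i$. Lemma 2(a) gives

$$\mathbb E_n(y_i^+-u_i)^2\le\Big(1-\frac1n\Big)^2(y_i-u_i)^2+\frac{5m}{\lambda^2n^2p_i\rho_i^2}.$$

Now (13) follows from $(n+1)(1-1/n)^2\le n-1$, from $n+1\le2n$, and from $\rho_i^{-2}=\lambda\sqrt{np_i}$.

If $i$ is inactive, the left side of (13) equals $\frac\lambda2(y_i-u_i)^2$. The claim then follows from $\lambda(y_i-u_i)^2\le4\lambda<4/\sqrt{np_i}$.

For $i\in S^\star$, (8) gives $2W_i(z_i)=\sqrt{(1-p_i)/p_i}$, so $1/\sqrt{p_i}\le1+2W_i(z_i)$. The last terms of (13) therefore sum over $S^\star$ to at most $5m(H+2W(z))/\sqrt n$.

**Combining the bounds.** By (6),

$$\langle p-p^\star,g\rangle=-L_n+\frac\lambda2\|(y-u)_{S^\star}\|^2.$$

Add (12) to the sum of (13) over $S^\star$. The squared errors cancel, and the coefficient of $W(z)$ is negative. Since $H\le N_n$, we obtain

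$$\mathbb E_n\Psi_{n+1}-\Psi_n\le-L_n+7481\,mN_n/\sqrt n.$$

It remains to bound $m$. We have $\sum_ip_iu_i^2\le\zeta^2/\lambda^2\le1$, and (7) gives $\sum_ip_i(y_i-u_i)^2\le2L_n/\lambda$. Hence $m\le3+4L_n/\lambda$. The choice of $n_0$ ensures $N_n/(\lambda\sqrt n)\le10^{-5}$, so

$$7481\,mN_n/\sqrt n\le22500\,N_n/\sqrt n+L_n/2.\qquad\blacksquare$$

### A.5 Proof of Theorem 1

Fix $k$ with $\Gamma_k<\infty$, and put $\Lambda=\min\{dH/\zeta,\sqrt{dHT}\}$. We first show that

$$G(\Lambda)\lesssim\sqrt{kHT}+G(\Gamma_k).\tag{14}$$

If $k\ge d/2$, then $G(\Lambda)\le G(\sqrt{dHT})\lesssim\sqrt{kHT}$. If $k<d/2$, then $\Delta_i\le\zeta/H$ gives $\Gamma_k\ge dH/(8\zeta)\ge\Lambda/8$, so $G(\Lambda)\le8G(\Gamma_k)$.

If $\zeta\le\sqrt{dH/T}$, then $R_T\le2\zeta T\le2\Lambda\le2G(\Lambda)$, and (3) follows from (14). We may therefore assume $\zeta>\sqrt{dH/T}$, so that $\Lambda=dH/\zeta$.

**Warm-up cost.** The warm-up on $\mathcal E$ and the whole run on $\mathcal E^c$ contribute at most $2\zeta T_0+2\zeta T\,\mathbb P(\mathcal E^c)$ to the expected regret. By Lemma 1, this is $\mathcal O(G(\Lambda)+C_{\rm init})$.

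**Initial potential.** Condition on a warm-up outcome in $\mathcal E$. By (8), the initial scores satisfy $W(w)=\sqrt{H(d-H)}$. Also $\|u_{S^\star}\|\le1$. Hence

$$\Psi_{n_0}\le\sqrt{n_0dH}+\frac{\lambda n_0}2\le\lambda n_0+\frac{dH}{2\lambda}\lesssim\frac{dH}\zeta+\zeta H\lesssim\Lambda+C_{\rm init}.$$

**Main phase.** All sums over $n$ below run from $n_0$ to $n_0+T-1$, which covers the remaining rounds. Put

$$\Sigma_L=\sum_n\mathbb EL_n,\qquad\Sigma_N=\sum_n\frac{\mathbb EN_n}{\sqrt n}.$$

Lemma 3 and $\Psi_n\ge0$ give $\Sigma_L\le2\Psi_{n_0}+45000\,\Sigma_N$. With $C'=90001$, it follows that

$$\Sigma_L+\Sigma_N=2\Sigma_L+\Sigma_N-\Sigma_L\le4\Psi_{n_0}+\sum_n\mathbb E\Big[\frac{C'N_n}{\sqrt n}-L_n\Big].\tag{15}$$

By Lemma 2(c), the expected regret of the main phase is at most $64(\Sigma_L+\Sigma_N)$.

Relabel the coordinates so that $|\theta_i|=\theta_{(i)}$ and $S^\star=[H]$. By (7) and $\lambda\le2\zeta$, we have $L_n\ge\frac14\sum_{i>k}p_i\Delta_i$. By Cauchy–Schwarz, $\sum_{i\le k}\sqrt{p_i}\le\sqrt{kH}$. For $i>k$,

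$$C'\sqrt{p_i/n}-\tfrac14p_i\Delta_i\le\frac{C'^2}{n\Delta_i}.$$

Together with $N_n\le\sqrt{dH}$, these bounds give

$$\frac{C'N_n}{\sqrt n}-L_n\lesssim\sqrt{\frac{kH}n}+\min\Big\{\sqrt{\frac{dH}n},\frac{\Gamma_k}n\Big\}.$$

The right side decreases in $n$, so its sum is at most its integral over $(0,T]$. Splitting the second term at $n=\Gamma_k^2/(dH)$ bounds this integral by

$$2\sqrt{kHT}+2\Gamma_k+\Gamma_k\ln\max\Big\{1,\frac{dHT}{\Gamma_k^2}\Big\}\lesssim\sqrt{kHT}+G(\Gamma_k),$$

where the terms involving $\Gamma_k$ are zero if $k=d$.

**Final total regret.** Substitute this bound into (15), add the warm-up cost, and apply (14). This proves (3) for $\sigma=1/2$, and rescaling gives the general case.

The first bound in (4) is the case $k=d$. For the second, take $k=H$. Since $\ln(1+x^2)\le x$ for $x\ge0$, every $\Gamma>0$ satisfies

$$G(\Gamma)\le\Gamma\ln\frac{ed}H+\Gamma\ln\Big(1+\frac{\sigma^2H^2T}{\Gamma^2}\Big)\le\Gamma\ln\frac{ed}H+\sigma H\sqrt T.\tag{16}$$

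This completes the proof. $\blacksquare$

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 2

Let $\bar R(n)$ be the right side of (3) at horizon $n$, with $C\ge1$. It is nondecreasing in $n$, and $\bar R(n)\ge\max\{\sigma,\zeta/2\}$.

**The good event.** Call a trial *good* if its regret is at most $8\bar R(n)$. Theorem 1 applies conditionally on the past, and stopping a trial cannot increase its regret. By Markov's inequality, each trial is good with conditional probability at least $7/8$.

By (D1), more than half of the trials in batch $b$ are good, except with probability $\delta/(4b^2)$. By (D2), all partial noise sums within the trials of batch $b$ are at most $\omega$ in magnitude, except with probability $\delta/(4b^2)$. Both properties hold in all batches with probability at least $1-\delta$. We work on this event.

**The margin and the benchmark.** The noise bound ensures $\beta\le\zeta$ at all times. In a good trial, the running sum of $\beta-Y_t$ is therefore at most $8\bar R(n)+\omega$. So $M$ is doubled only when $M<8\bar R(n)$, and $M\le16\bar R(n)$ always holds.

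When $\beta$ is updated, at least half of the trials did not fail, so one of those trials is good. Hence $n(\zeta-\beta)\le8\bar R(n)+2\omega$ just before $n$ is doubled. Since $\omega$ never decreases, every batch satisfies

$$n(\zeta-\beta)\le16\bar R(n)+4\omega.$$

This also holds initially, because $\zeta\le2\bar R(1)$.

**Total regret.** Write $\zeta-\theta^\top x_t=(\zeta-\beta)+(\beta-Y_t)+\eta_t$. Sum this identity over all but the last round of a trial, and bound the last round by $2\zeta$. Every trial then has regret at most

$$n(\zeta-\beta)+(M+\omega)+\omega+2\zeta\le36\bar R(n)+6\omega.$$

A batch that starts by round $T$ has $n\le2T$. Each batch doubles $n$ or $M$, so its index satisfies

$$b\le1+\log_2(2T)+\log_2(16\bar R(2T)/\sigma).$$

Taking $k=d$ in (3) shows that this is logarithmic in $dT(2+\zeta/\sigma)$. Thus the number of trials is polylogarithmic, and $\omega=\tilde{\mathcal O}(\sigma\sqrt T)$.

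Finally, $G(x)\lesssim\sigma\ln(2dT)+x\ln(2dT)$ at horizon $2T$, as one sees by treating $x\le\sigma$ and $x>\sigma$ separately. Substituting this into $\bar R(2T)$ proves the theorem. $\blacksquare$

## C Omitted Proofs in Section 5

By scaling, let $\sigma=1$. Write $E_i=\sum_{t\le T}x_{t,i}^2$. Since $\|x\|\le1$, every action satisfies

$$2\zeta(\zeta-\theta^\top x)\ge\zeta^2-2\zeta\theta^\top x+\zeta^2\|x\|^2.\tag{17}$$

If $\theta$ is $H$-sparse, then $\|\theta\|=\zeta$ and (17) becomes

$$\zeta-\theta^\top x\ge\frac\zeta2\|x-\theta/\zeta\|^2.\tag{18}$$

We also use a counting fact: if $E_i\le T/(8H)$, then $x_{t,i}^2\le1/(4H)$ in at least $T/2$ rounds.

### C.1 Learning the Amplitudes

**Lemma 4.** *If $H\ge2$, every policy has expected regret $\gtrsim\min\{T,H\sqrt T\}$ on some $H$-sparse $\theta\in\Theta'(1/(16H))$.*

*Proof.* Let $q=\lfloor H/2\rfloor$, $\mu=1/(2\sqrt H)$ and $\epsilon^2=\frac1{16}\min\{T^{-1/2},H^{-1}\}$. For $s\in\{\pm1\}^q$, define

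$$\theta^s=\mu\sum_{i\le H}\mathbf e_i+\epsilon\sum_{j\le q}s_j(\mathbf e_{2j-1}-\mathbf e_{2j}).$$

The value $\zeta\in[1/2,1]$ does not depend on $s$. Since $\epsilon\le\mu/2$, we have $\Delta_{H+1}\ge\mu^2/4=1/(16H)$.

Put $w_{t,j}=(x_{t,2j-1}-x_{t,2j})/\sqrt2$ and $a=\sqrt2\epsilon/\zeta$. By (18),

$$\mathbb E_sR_T\ge\frac\zeta2\sum_jV_j(s),\qquad\text{where }V_j(s)=\mathbb E_s\sum_t(w_{t,j}-s_ja)^2.$$

Let $s'$ be $s$ with its $j$-th sign flipped. We claim that $V_j(s)+V_j(s')\ge Ta^2/4$. This is clear if $V_j(s)\ge Ta^2$. Otherwise $\mathbb E_s\sum_tw_{t,j}^2\le4Ta^2$, and (D4) gives

$$\mathrm{KL}(P_s\|P_{s'})=4\epsilon^2\,\mathbb E_s\sum_tw_{t,j}^2\le128\epsilon^4T\le\tfrac12.$$

By (D3), $P_s(s_jw_{t,j}\le0)+P_{s'}(s_jw_{t,j}>0)\ge1/4$ for every $t$. Each of these events forces a squared error of at least $a^2$ under its own instance, which proves the claim.

Averaging over $s$ gives expected regret at least $\frac\zeta2\cdot\frac{qTa^2}8\ge qT\epsilon^2/8$. Since $q\ge H/3$, the lemma follows. $\blacksquare$

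### C.2 Locating the Support

**Lemma 5.** *If $d\ge2H$ and $0<\Delta\le1/H$, every policy has expected regret $\gtrsim\min\{d/\Delta,HT\Delta\}$ on some $H$-sparse $\theta\in\Theta'(\Delta)$.*

*Proof.* Take $H$ disjoint groups of $q=\lfloor d/H\rfloor\ge2$ coordinates. Independently in each group, give one uniformly chosen coordinate the value $\mu=\sqrt H\Delta$. All other coordinates are zero. Then $\zeta=H\Delta\le1$ and $\Delta_{H+1}=\Delta$.

The bound (18) is a sum over coordinates. Fix one group and condition on the others. Let $P_i$ be the law when $i$ is the chosen coordinate of this group. Put $b=\min\{\mu^{-2},T/(8d)\}$.

If $E_i<b$, the counting fact gives $\sum_t(x_{t,i}-H^{-1/2})^2\ge T/(8H)\ge qb$. Under $P_i$, the group therefore contributes at least

$$\frac{\zeta b}2\sum_{j\ne i}P_i(E_j\ge b\text{ or }E_i<b).\tag{19}$$

Fix $i\ne j$ in the group. Let $t^\star$ be the first round whose action brings the running sum of $x_{t,i}^2$ or of $x_{t,j}^2$ to at least $b$. Let $\mathcal A$ be the event that $t^\star\le T$ and the sum for $j$ reaches $b$ in that round.

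The event $\mathcal A$ is determined by the policy's random seed and the rewards before round $t^\star$. Apply (D4) to the modified policy that plays $0$ from round $t^\star$ onward. The divergence between the two instances is at most

$$\frac{\mu^2}2\,\mathbb E_i\sum_{t<t^\star,\ t\le T}(x_{t,i}-x_{t,j})^2\le2\mu^2b\le2.$$

By (D3), $P_i(\mathcal A)+P_j(\mathcal A^c)\ge e^{-2}/2$. Now $\mathcal A$ implies $E_j\ge b$, and $\mathcal A^c$ implies that $E_i\ge b$ or $E_j<b$. So the probabilities indexed by $(i,j)$ and $(j,i)$ in (19) sum to at least $e^{-2}/2$.

Averaging over $i$ and summing over the groups gives expected regret

$$\gtrsim\zeta bH(q-1)\gtrsim\zeta bd=\min\{d/\Delta,\ HT\Delta/8\}.\qquad\blacksquare$$

### C.3 Ruling Out Better Coordinates

**Lemma 6.** *If $d\ge2H$ and $0<\Delta\le1/(4H)$, then*

$$\mathcal R_T(\Theta(\Delta))\ge\frac d{96\Delta}\ln\Big(1+\frac{HT\Delta^2}{2d}\Big).$$

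*Proof.*

*Step 1: The prior.* Let $\mu=2\sqrt H\Delta$, and give the first $H$ coordinates the value $\mu$. From the remaining coordinates, form $H$ disjoint groups of size $q=\lfloor d/H\rfloor-1$. Then $d/3\le qH\le d$.

Independently in each group, with probability $1/2$, give one uniformly chosen coordinate the value $2\mu$ and call it a *spike*. All other coordinates are zero. We have $\mu\sqrt H\le\zeta\le2\mu\sqrt H\le1$ and $\Delta_{2H+1}\ge\mu^2/\zeta\ge\Delta$. Hence $\theta\in\Theta(\Delta)$.

*Step 2: A separable regret bound.* If there are $s$ spikes, then $\zeta^2=H\mu^2+3s\mu^2\ge\mu^2\|x\|_0+3s\mu^2$. The right side of (17) is therefore at least $\sum_i\phi_i$, where

$$\phi_i=3\mu^2\,\mathbf 1\{i\text{ is a spike}\}+\mathbf 1\{x_i\ne0\}\big(\mu^2-2\zeta\theta_ix_i+\zeta^2x_i^2\big).$$

For $i\le H$ we have $\phi_i\ge0$. For $\theta_i=0$ we have $\phi_i\ge\zeta^2x_i^2$. For a spike, $\phi_i$ equals $3\mu^2$ or $(2\mu-\zeta x_i)^2$. It is thus nonnegative, and it is at least $\mu^2$ whenever $x_i^2\le1/(4H)$.

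Divide by $2\zeta$, sum over rounds, and use the counting fact. This gives

$$R_T\ge H\Delta\sum_{i:\theta_i=0}E_i+\frac{T\Delta}4\sum_{i\text{ spike}}\mathbf 1\Big\{E_i\le\frac T{8H}\Big\}.\tag{20}$$

*Step 3: Change of measure.* Fix one group and condition on the others. Let $P_0$ be the law when this group has no spike, and let $P_i$ be the law when its spike is $i$. Put $\bar E_i=\mathbb E_0E_i$. The group's expected contribution to (20) is at least the sum over its coordinates of

$$\frac{H\Delta}2\bar E_i+\frac{T\Delta}{32q}P_i\Big(E_i\le\frac T{8H}\Big),\tag{21}$$

where we have lowered the second coefficient from $T\Delta/(8q)$.

By (D4), $\mathrm{KL}(P_0\|P_i)=2\mu^2\bar E_i=8H\Delta^2\bar E_i$. Call this quantity $\kappa_i$. By (D3) and Markov's inequality under $P_0$,

$$P_i\Big(E_i\le\frac T{8H}\Big)\ge\frac12e^{-\kappa_i}-\frac{8H\bar E_i}T.$$

Hence (21) is at least

$$\frac{H\Delta}4\bar E_i+\frac{T\Delta}{64q}e^{-\kappa_i}=\frac1{32\Delta}\Big(\kappa_i+\frac{T\Delta^2}{2q}e^{-\kappa_i}\Big)\ge\frac1{32\Delta}\ln\Big(1+\frac{T\Delta^2}{2q}\Big).$$

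For the last step, the minimum of $\kappa+ae^{-\kappa}$ over $\kappa\ge0$ is $a$ if $a\le1$ and $1+\ln a$ otherwise. Both values are at least $\ln(1+a)$. Summing over the $qH$ grouped coordinates proves the lemma. $\blacksquare$

### C.4 Proof of Theorem 3

**Upper bounds.** On all the classes considered, $\zeta\le1$, so $C_{\rm init}=0$ and $R_T\le2T$. The upper bound in (i) follows from (3) with $k=d$.

On $\Theta(\Delta)$, the choice $k=\min\{2H,d\}$ has $\Gamma_k\le d/\Delta$. Taking the better of this choice and $k=d$ gives regret $\lesssim H\sqrt T+G(\Gamma)$, as claimed in (ii). The upper bound in (iii) then follows from $\Theta'(\Delta)\subseteq\Theta(\Delta)$ and (16).

**Lower bound in (i).** If $d<2H$, then $H\ge2$, and Lemma 4 suffices. If $d\ge2H$, apply Lemma 5 with $\Delta=\min\{1/H,\sqrt{d/(HT)}\}$. The instances in both lemmas are $H$-sparse, so they also satisfy $\|\theta\|\le1$.

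**Lower bounds in (ii) and (iii).** Since $T\ge H^2$, Lemma 4 gives the term $H\sqrt T$ for both classes. If $d<2H$, then $G(\Gamma)\lesssim\sqrt{dHT}\lesssim H\sqrt T$, and nothing more is needed.

If $d\ge2H$, let

$$\bar\Delta=\max\Big\{\Delta,\tfrac14\sqrt{d/(HT)}\Big\}.$$

Then $\bar\Delta\le1/(4H)$, $d/\bar\Delta\ge\Gamma$ and $HT\bar\Delta^2/d\ge1/16$. Moreover, the classes with gap $\bar\Delta$ are contained in those with gap $\Delta$. Lemmas 6 and 5, applied with $\bar\Delta$, give

$$\mathcal R_T(\Theta(\Delta))\gtrsim G(d/\bar\Delta)\ge G(\Gamma),\qquad\mathcal R_T(\Theta'(\Delta))\gtrsim d/\bar\Delta\ge\Gamma.$$

The larger of two lower bounds is at least half their sum, which completes the proof. $\blacksquare$

## D Technical Lemmas

**(D1) Azuma–Hoeffding inequality.** Suppose each of $q$ successive events has conditional probability at most $\alpha<1/2$ given the past. Then at least half of them occur with probability at most $\exp(-2q(1/2-\alpha)^2)$. This is at most $e^{-q/4}$ for $\alpha=1/8$, and it equals $e^{-q/8}$ for $\alpha=1/4$.

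**(D2) Maximal inequality.** For conditionally $\sigma$-sub-Gaussian martingale differences $\eta_t$,

$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{t\le j}\eta_t\Big|>\omega\Big)\le2\exp\Big(-\frac{\omega^2}{2n\sigma^2}\Big).$$

This is Ville's inequality applied to $\exp(\pm s\sum_{t\le j}\eta_t-js^2\sigma^2/2)$ with $s=\omega/(n\sigma^2)$.

**(D3) Bretagnolle–Huber inequality** [2, Theorem 14.2]. For any event $\mathcal A$,

$$P(\mathcal A)+P'(\mathcal A^c)\ge\tfrac12\exp(-\mathrm{KL}(P\|P')).$$

**(D4) Divergence decomposition** [2, Ch. 15]. Fix a policy and standard Gaussian noise. The joint laws of the policy's random seed and the history under $\theta$ and $\theta'$ satisfy

$$\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_{t\le T}\big((\theta-\theta')^\top x_t\big)^2.$$

**(D5) Properties of $G$.** The ratio $G(x)/x$ is decreasing and at least $1$. Hence $G(x)\ge x$, and $G(cx)\le cG(x)$ for $c\ge1$. With $b=e+\sigma^2dHT/x^2$, we have $G'(x)=\ln b-2+2e/b$. This expression is minimized at $b=2e$, where it equals $\ln2>0$. So $G$ is increasing.
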